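\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Moment ratios of symmetric log-concave vectors, and the orders for which their $L_p$-quantiles are norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Student $t$ distribution, the ratio of two partial moments of complementary orders is a power of a Euclidean norm. We show that a relation of this kind persists without ellipticity. If $X$ is a symmetric log-concave random vector, $-1<a\le0\le b$ and $0<b-a\le1$, then $(\E|\langle u,X\rangle|^b/\E|\langle u,X\rangle|^a)^{1/(b-a)}$ is a norm in $u$. This can fail for every pair of positive orders. We also prove a Minkowski inequality for partial moments of order below one, about thresholds at or above the centre. We deduce that the $L_p$-quantile of $\langle u,X\rangle$ is subadditive in $u$, for all symmetric log-concave $X$ and all levels $\tau>1/2$, if and only if $1\le p\le2$. The positive results also hold for the heavy-tailed class of symmetric $(-1/2)$-concave distributions.

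\medskip\noindent\textbf{Keywords}: Busemann's theorem, convex measures, generalized quantiles, partial moments, risk measures, subadditivity.
\end{abstract}

\section{Introduction}

Partial moments have served as measures of downside risk since \citet{Bawa} and \citet{Fishburn}, and they underlie the asset pricing model of \citet{HarlowRao}. They also define the $L_p$-quantiles of \citet{Chen}, which balance the upper and lower partial moments of order $p-1$. This family contains the Value at Risk ($p=1$) and the expectiles of \citet{NeweyPowell} ($p=2$). The orders $1<p<2$ were put forward by \citet{DGS} as a compromise: they react to the size of extreme losses, but need fewer moments than expectiles.

\citet{BMP22} found that the partial moments of a Student $t$ variable $Y$ with $\nu$ degrees of freedom come in pairs:
\begin{equation}\label{eq:student}
\left(\frac{\E[(Y-m)_\pm^{\,q}]}{\E[(Y-m)_\pm^{\,r}]}\right)^{1/(q-r)}=\sqrt{m^2+\nu},\qquad q+r=\nu-1,\quad 0\le r<q .
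\end{equation}
They treated integer orders, and later real ones \citep{BMP24}. As a consequence, $L_p$-quantiles of complementary orders coincide for this distribution, which extends results of \citet{Koenker} and \citet{BBP}. If $Y$ is replaced by $uY$, the right-hand side of \eqref{eq:student} becomes $\sqrt{m^2+\nu u^2}$, a Euclidean norm of $(u,m)$. There is no evident reason for a quotient of two moments to be convex. We ask whether this feature survives for portfolios $\langle u,X\rangle$ of risks that are not elliptical, and what it implies for $L_p$-quantiles.

The question for risk management is whether $L_p$-quantiles reward diversification. On arbitrary risks they are subadditive only for $p=2$ and $\tau\ge1/2$ \citep{BKMR}. On elliptical portfolios they are subadditive for every $p$ and every $\tau\ge1/2$, simply because all such portfolios belong to one location--scale family. Between these extremes lies a theorem for $p=1$: quantiles of level $\tau\ge1/2$ are subadditive on symmetric log-concave portfolios. This is the floating body theorem of \citet{MeyerReisner}, found independently by Ball. It was brought into optimization by \citet{LLS} and extended to heavy tails by \citet{Bobkov}. The arguments for $p=1$ and for $p=2$ are unrelated, and neither applies to the orders in between.

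Our first contribution concerns moments. For a symmetric log-concave vector $X$, and for $-1<a\le0\le b$ with $0<b-a\le1$, we prove that
\[
u\longmapsto\left(\frac{\E|\langle u,X\rangle|^b}{\E|\langle u,X\rangle|^a}\right)^{1/(b-a)}
\]
is a norm. We give a counterexample whenever $0<a<b$. The admissible pairs $(a,b)$ form a triangle. On its sides $a=0$ and $b=0$ only one moment is present, and the statement is the convexity theorem of \citet{Berck}, transferred to log-concave densities by the construction of \citet{Ball}. The vertex $(0,1)$ is Minkowski's inequality and the vertex $(-1,0)$ is, as a limit, the theorem of \citet{Busemann}. The closest recent work is that of \citet{Langharst}, who extends Ball's construction to negative exponents and also deals with one integral at a time. For proper quotients, the inequality of \citet{Dresher} requires nonnegative variables, and the results of \citet{LosoncziPales} on difference means cover the uniform distribution on a square. By the same circle of ideas we show that partial moments of order $\alpha<1$, about thresholds at or above the centre, obey Minkowski's inequality on symmetric log-concave portfolios. This remains true after a fraction of the opposite partial moment is subtracted.

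Our second contribution, and the main result, identifies the orders $p\ge1$ for which the $L_p$-quantile is subadditive on all symmetric log-concave portfolios at all levels $\tau>1/2$. They are exactly the orders $1\le p\le2$. For every $p>2$ there is a bivariate counterexample at all levels close enough to $1/2$. The positive results do not require light tails: they hold for every even density on $\R^d$ of the form $V^{-(d+2)}$ with $V$ convex. The two contributions are linked by an integral representation, which turns the first order condition of the $L_p$-quantile into a comparison between moments of orders $p-1$ and $p-2$.

Section~\ref{sec:bg} describes the distributions that we consider and recalls Busemann's theorem. Section~\ref{sec:mom} contains the results on complete and partial moments, and Section~\ref{sec:lp} those on $L_p$-quantiles. The longer proofs are in the Appendix.

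\section{Mathematical background}\label{sec:bg}

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Given a random vector $X$ in $\R^d$ and weights $u\in\R^d$, we put $Y_u=\langle u,X\rangle$ and
\[
M_r(u)=\E|Y_u|^r,\qquad \pi_r^\pm(u,m)=\E[(Y_u-m)_\pm^{\,r}].
\]
The variables $\xi$ and $\xi'$ are uniform on $[-1,1]$, independent of each other and of $X$.

For $\nu\ge0$, we write $X\in\C_\nu$ if $X$ has an even density $f$ such that $f^{-1/(d+\nu)}:\R^d\to(0,\infty]$ is convex. These are the symmetric $(-1/\nu)$-concave distributions of \citet{Borell}. The classes decrease as $\nu$ grows, and each of them contains all even log-concave densities. Vectors in $\C_\nu$ have finite moments of every positive order smaller than $\nu$. Examples in $\C_\nu$ are the multivariate Student $t$ with at least $\nu$ degrees of freedom, its restriction to any symmetric convex body and, for $\nu>0$, the densities proportional to $(1+\|x\|^2)^{-(d+\nu)/2}$ for an arbitrary norm. Directly from the definition, if $\nu\ge1$ and $X\in\C_\nu$, then $(X,\xi)\in\C_{\nu-1}$.

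We rely on the following form of Busemann's theorem; see \citet{Bobkov} and \citet[Theorem~3.3]{CFPP}.

\begin{theorem}\label{th:bus}
If $f$ is the density of a vector in $\C_0$, then $z\mapsto |z|\big/\int_{z^\perp}f$, extended by $0$ at the origin, is a norm.
\end{theorem}

Apply this to $(X,\xi)$ when $X\in\C_1$, and to $(X,\xi,\xi')$ when $X\in\C_2$. After division by $2$ we obtain norms $N_1$ on $\R^{d+1}$ and $N_2$ on $\R^{d+2}$ such that
\begin{equation}\label{eq:N}
\Pb(|Y_u|\le r)=\frac{r}{N_1(u,r)},\qquad
\Pb(|Y_u+s\xi|\le r)=\frac{r}{N_2(u,s,r)},\qquad r>0 .
\end{equation}
The first formula is the known route to the floating body theorem \citep[Remark~3.6]{CFPP}. Both norms are even in each of their arguments $u,s,r$ separately. Hence they are nondecreasing in $|s|$ and $|r|$, and are smallest at $u=0$. Moreover $N_1(0,r)=|r|$ and $N_2(0,s,r)=\max(|s|,|r|)$.

We use two more elementary facts. The first is the Brunn--Minkowski inequality on the line, $|E+E'|\ge|E|+|E'|$, for nonempty open sets $E,E'\subset\R$. The second is a \emph{normalization principle}. Let $F\ge0$ be positively homogeneous of degree one on a convex cone $\mathcal K$, with $F(0)=0$, and let $\Sigma\subset\mathcal K\setminus\{0\}$ meet every ray of $\mathcal K$. Then $F$ is convex as soon as
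\[
F((1-\lambda)z_0+\lambda z_1)\le(1-\lambda)F(z_0)+\lambda F(z_1)\qquad\text{for }z_0,z_1\in\Sigma,\ \lambda\in(0,1).
\]
Indeed, the choice $\lambda=t_1/(t_0+t_1)$ gives $F(t_0z_0+t_1z_1)\le F(t_0z_0)+F(t_1z_1)$ for all $t_0,t_1>0$.

\section{Relations between moments of symmetric convex distributions}\label{sec:mom}

By \eqref{eq:N}, moments of $Y_u$ are integrals of the reciprocal of a convex function. We begin with a lemma on two such integrals whose orders differ by one. Part (2) is the basic inter-order relation of the paper: the integral of higher order is convex between points at which the one of lower order takes the same value.

\begin{lemma}\label{lem:key}
Let $\mathcal K$ be a convex cone and let $n:\mathcal K\times[0,\infty)\to[0,\infty)$ be convex, positively homogeneous of degree one and nondecreasing in its second argument. Assume that $s\le n(z,s)\le s+n(z,0)$, and that $n(z,0)>0$ for $z\ne0$. For $\alpha\in(0,1)$ and $z\neq0$ put
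\begin{equation}\label{eq:AB}
A_\alpha(z)=\int_0^\infty s^{\alpha-1}\Big(1-\frac{s}{n(z,s)}\Big)\dd s,\qquad
B_\alpha(z)=\int_0^\infty \frac{s^{\alpha-1}}{n(z,s)}\dd s .
\end{equation}
\begin{enumerate}
\item[(1)] The function $B_\alpha^{1/(\alpha-1)}$, extended by $0$ at the origin, is convex.
\item[(2)] If $B_\alpha(z_0)=B_\alpha(z_1)$, $\lambda\in(0,1)$ and $z=(1-\lambda)z_0+\lambda z_1\ne0$, then
\[
A_\alpha(z)\le(1-\lambda)A_\alpha(z_0)+\lambda A_\alpha(z_1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The next theorem shows that the quotient of two complete moments defines a norm.

\begin{theorem}\label{th:ratio}
Let $X\in\C_1$, $-1<a\le0\le b$ and $0<b-a\le1$. If $b=1$, assume also that $X$ is integrable. Then
\[
G_{a,b}(u)=\left(\frac{M_b(u)}{M_a(u)}\right)^{1/(b-a)},\qquad G_{a,b}(0)=0,
\]
is a norm on $\R^d$.
\end{theorem}
\begin{proof}
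See Appendix~\ref{app:ratio}.
\end{proof}

The condition $a\le0$ cannot be relaxed, even for log-concave densities in the plane.

\begin{proposition}\label{prop:counter}
Let $0<a<b$, and let $X$ have the even log-concave density proportional to
\[
f_\varepsilon(x,y)=\exp\big(-|x|-\tfrac12(|y|+\varepsilon|x|)^2\big),\qquad (x,y)\in\R^2 .
\]
If $\varepsilon>0$ is small enough, there is $t>0$ such that $G_{a,b}(1,t)+G_{a,b}(1,-t)<G_{a,b}(2,0)$.
\end{proposition}
\begin{proof}
For $r>0$ let $\mu_r(t)=\iint|x+ty|^rf_\varepsilon(x,y)\dd x\dd y$, which is an even function of $t$. The function $f_\varepsilon$ is Lipschitz in $x$, and
\[
\partial_xf_\varepsilon=-\sgn(x)(1+\varepsilon|y|+\varepsilon^2|x|)f_\varepsilon .
\]
Differentiate $\mu_r$, integrate by parts in $x$ and differentiate again. This shows that $\mu_r$ is of class $C^2$, with
\[
\mu_r''(t)=-r\iint \sgn(x+ty)\,|x+ty|^{r-1}y^2\,\partial_xf_\varepsilon(x,y)\dd x\dd y .
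\]
To first order in $\varepsilon$ we have $f_\varepsilon=e^{-|x|-y^2/2}(1-\varepsilon|xy|)$. The first and third absolute moments of a standard normal variable are $\gamma=\sqrt{2/\pi}$ and $2\gamma$. With $c_r=2\sqrt{2\pi}\,\Gamma(r+1)$ we get
\[
\mu_r(0)=c_r\big(1-\varepsilon\gamma(r+1)\big)+O(\varepsilon^2),\qquad
\mu_r''(0)=c_r\big(1+2\varepsilon\gamma(1-r)\big)+O(\varepsilon^2).
\]
Thus $(\log\mu_r)''(0)=1+\varepsilon\gamma(3-r)+O(\varepsilon^2)$. For small $\varepsilon$, the even function $\log(\mu_b/\mu_a)$ therefore has a strict local maximum at $t=0$, and the claim follows.
\end{proof}

We now pass to moments about a point other than the centre.

\begin{corollary}\label{cor:about}
Let $X\in\C_2$, $0<r\le1\le q$ and $0<q-r\le1$. If $q=2$, assume also that $X$ is square integrable. Then
\begin{equation}\label{eq:about}
(u,m)\longmapsto\left(\frac{\pi_q^-(u,m)-\pi_q^+(u,m)}{\pi_r^-(u,m)-\pi_r^+(u,m)}\right)^{1/(q-r)},\qquad m\ne0,
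\end{equation}
extends to a norm on $\R^{d+1}$.
\end{corollary}
\begin{proof}
Integrating over $\xi$ and using the symmetry of $Y_u$ gives
\[
\pi_r^-(u,m)-\pi_r^+(u,m)=r\,m\,\E|Y_u+m\xi|^{r-1},
\]
and likewise for $q$. Apply Theorem~\ref{th:ratio} to $(X,\xi)\in\C_1$ with $a=r-1$ and $b=q-1$.
\end{proof}

\begin{remark}
If $d=1$ and $X$ is Student $t$ with $\nu=q+r+1$ degrees of freedom, then by \eqref{eq:student} the norm \eqref{eq:about} is $\sqrt{m^2+\nu u^2}$. For the orders in Corollary~\ref{cor:about}, the closed form depends on the Student density, while the triangle inequality holds throughout $\C_2$.
\end{remark}

For orders $\alpha\ge1$, the function $(\pi_\alpha^+)^{1/\alpha}$ is convex by Minkowski's inequality. For $\alpha<1$ that inequality fails for general random variables, and for nonnegative ones it is reversed. The following theorem restores it on $\C_2$, in a stronger form.

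\begin{theorem}\label{th:partial}
Let $X\in\C_2$, $\alpha\in(0,1]$ and $\theta\in[0,1]$. Then
\begin{equation}\label{eq:F}
F(u,m)=\big(\pi_\alpha^+(u,m)-\theta\,\pi_\alpha^-(u,m)\big)_+^{1/\alpha}
\end{equation}
is convex on $\R^d\times[0,\infty)$. If $\theta=0$ and $\alpha<1$, it is enough that $X\in\C_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:partial}.
\end{proof}

At $m=0$ and $\theta=0$ we recover Berck's theorem for the order $\alpha$. It is the case $\theta>0$ that governs $L_p$-quantiles.

\section{On the $L_p$-quantiles for symmetric convex distributions}\label{sec:lp}

Let $p>1$, $\tau\in(0,1)$ and $\E|Y|^{p-1}<\infty$. The $L_p$-quantile $\rho_{p,\tau}(Y)$ is the unique zero of the continuous, strictly decreasing function
\begin{equation}\label{eq:foc}
m\longmapsto\tau\,\E[(Y-m)_+^{p-1}]-(1-\tau)\,\E[(Y-m)_-^{p-1}].
\end{equation}
When $\E|Y|^p<\infty$, it minimizes $\E[\tau(Y-m)_+^p+(1-\tau)(Y-m)_-^p]$. For $p=1$, $\rho_{1,\tau}(Y)$ is the $\tau$-quantile, which is unique for the distributions considered here. Every $\rho_{p,\tau}$ is monotone, translation equivariant and positively homogeneous. Of the coherence axioms of \citet{ADEH}, only subadditivity is therefore in question.

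\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item[(1)] Let $1\le p\le2$, $\tau\in(1/2,1)$ and $X\in\C_2$. Then $u\mapsto\rho_{p,\tau}(\langle u,X\rangle)$ is a norm on $\R^d$.
\item[(2)] Let $p>2$. There are a vector $(Z_1,Z_2)$ with an even log-concave density and a level $\tau_0>1/2$ such that
\[
\rho_{p,\tau}(Z_1+Z_2)>\rho_{p,\tau}(Z_1)+\rho_{p,\tau}(Z_2)\qquad\text{for all }\tau\in(1/2,\tau_0).
\]
\end{enumerate}
Consequently, for $p\ge1$, the $L_p$-quantile is subadditive on all symmetric log-concave portfolios at all levels $\tau>1/2$ if and only if $p\le2$.
\end{theorem}
\begin{proof}
(1) Put $\rho(u)=\rho_{p,\tau}(Y_u)$. Since $Y_u$ is symmetric and $\tau>1/2$, the function $\rho$ is even, positively homogeneous and positive away from the origin. It remains to prove that it is convex.

For $p=1$, formula \eqref{eq:N} shows that $\{\rho\le1\}=\{u:N_1(u,1)\le1/(2\tau-1)\}$, which is a convex set. For $1<p\le2$, take $\alpha=p-1$ and $\theta=(1-\tau)/\tau$ in Theorem~\ref{th:partial}. By the monotonicity of \eqref{eq:foc},
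\[
\{(u,m):m\ge\rho(u)\}=\{(u,m):m\ge0,\ F(u,m)\le0\}.
\]
The right-hand side is convex, and hence so is $\rho$.

(2) Let $Y$ be symmetric, nondegenerate and have all moments finite. The equation that defines $m=\rho_{p,\tau}(Y)$ can be written as
\[
(2\tau-1)\,\E|Y-m|^{p-1}=\E\big[\sgn(m-Y)\,|m-Y|^{p-1}\big].
\]
The right-hand side vanishes at $m=0$, where its derivative is $(p-1)\E|Y|^{p-2}$. As $\tau\downarrow1/2$ we have $m\to0$, and so
\begin{equation}\label{eq:limit}
\frac{\rho_{p,\tau}(Y)}{2\tau-1}\longrightarrow\frac{\E|Y|^{p-1}}{(p-1)\,\E|Y|^{p-2}} .
\end{equation}
Take $X=(X_1,X_2)$ and $t$ from Proposition~\ref{prop:counter}, with $a=p-2>0$ and $b=p-1$. Put $Z_1=X_1+tX_2$ and $Z_2=X_1-tX_2$. The claim follows from \eqref{eq:limit}, applied to $Z_1$, $Z_2$ and $Z_1+Z_2$.
\end{proof}

Formula \eqref{eq:limit} explains the threshold. Near the central level, the $L_p$-quantile is approximately proportional to $G_{p-2,p-1}$. The lower of these two orders becomes positive exactly when $p$ exceeds $2$.

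The risks need not be centred at zero, as the next corollary records.

\begin{corollary}\label{cor:affine}
Let $Z=\mu+X$ with $\mu\in\R^d$ and $X\in\C_2$, and let $1\le p\le2$ and $\tau\in(1/2,1)$.
\begin{enumerate}
\item[(1)] The function $u\mapsto\rho_{p,\tau}(\langle u,Z\rangle)$ is convex, and $\rho_{p,\tau}(\sum_iZ_i)\le\sum_i\rho_{p,\tau}(Z_i)$.
\item[(2)] Let $R=\{z\in\R^d:\langle u,z\rangle\le\rho_{p,\tau}(\langle u,Z\rangle)\text{ for all }u\}$. Then
\[
\rho_{p,\tau}(\langle u,Z\rangle)=\max_{z\in R}\langle u,z\rangle\qquad\text{for every }u\in\R^d .
\]
\item[(3)] If $Z$ is exchangeable, the function in (1) is Schur-convex. In particular, equal weights minimize it subject to $\sum_iu_i=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function is the sum of $\langle u,\mu\rangle$ and a norm, so it is sublinear. This gives (1). A finite sublinear function is the support function of the set of its linear minorants, which gives (2). A convex function invariant under permutations is Schur-convex, which gives (3).
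\end{proof}

Under these assumptions, minimizing an $L_p$-quantile over a convex set of portfolios is a convex problem. The set $R$ is the halfspace M-quantile region of order $1-\tau$ of \citet{DaouiaPaindaveine} for the loss $|x|^p$. By part (2), every hyperplane in its definition touches it. For $p=1$ and a uniform distribution on a symmetric convex body, this is the theorem of \citet{MeyerReisner}.

\begin{remark}
The range of $p$ in Theorem~\ref{th:main}(1) is optimal, but we do not claim that the class $\C_2$ is. For $p=1$ the larger class $\C_1$ suffices \citep{Bobkov}, and we do not know whether it does for $1<p<2$. Theorem~\ref{th:main}(2) concerns levels near $1/2$ and makes no statement about levels near $1$.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We drop the subscript $\alpha$. The assumptions give $n(z,s)\ge\max(s,n(z,0))$ and $0\le A(z)\le n(z,0)B(z)$, so both integrals are finite. They are positively homogeneous, $A$ of degree $\alpha$ and $B$ of degree $\alpha-1$. Below, $z=(1-\lambda)z_0+\lambda z_1\neq0$.

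\medskip\noindent\emph{Part (1).} Suppose that $n(z_0,0)=n(z_1,0)=1$, so that $n(z,0)\le1$. For $w\ne0$ and $h\ge n(w,0)$, let $S(w,h)=\sup\{s\ge0:n(w,s)\le h\}$. By Fubini's theorem,
\[
B(w)=\frac1\alpha\int_{n(w,0)}^\infty S(w,h)^\alpha\,\frac{\mathrm dh}{h^2}.
\]
The convexity of $n$ gives $S(z,h)\ge(1-\lambda)S(z_0,h)+\lambda S(z_1,h)$ for $h\ge1$. Since $s^\alpha$ is concave, $B(z)\ge(1-\lambda)B(z_0)+\lambda B(z_1)$. Now apply the convex decreasing function $t\mapsto t^{1/(\alpha-1)}$, and then the normalization principle.

\medskip\noindent\emph{Part (2).} We use the classical comparison of the level sets of two functions with the same supremum \citep{HenstockMacbeath}. The suprema are made equal by translating in $s$, and the assumption on $B$ makes the effects of the two translations cancel.

Extend $n$ by setting $n(w,s)=n(w,0)$ for $s<0$. The extension is convex, because $n$ is nondecreasing in $s$. Since $n(w,s)\le s_++n(w,0)$, it is also $1$-Lipschitz in $s$. For $w\ne0$ and $c\in\R$ define
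\[
g_{w,c}(s)=\frac{s^\alpha}{n(w,s+c)}\quad(s>0),\qquad
A(w,c)=\int_0^\infty\big(s^{\alpha-1}-g_{w,c}(s)\big)\dd s .
\]
The integral converges absolutely, because $|n(w,s+c)-s|\le|c|+n(w,0)$. Note that $A(w,0)=A(w)$.

\emph{Step 1: the effect of a translation.} There is a finite measure $\sigma$ on $[0,\infty)$ such that $1/n(w,s)=\sigma((s,\infty))$ for all $s\in\R$. By Fubini's theorem and the convexity of $y\mapsto y_+^{\alpha+1}$,
\begin{equation}\label{eq:shift}
A(w,c)-A(w)=\int\frac{y^{\alpha+1}-(y-c)_+^{\alpha+1}}{\alpha+1}\,\sigma(\mathrm dy)
\le c\int y^\alpha\sigma(\mathrm dy)=c\,\alpha B(w).
\end{equation}

\emph{Step 2: equal suprema.} The number $\sup_s g_{w,c}(s)$ is positive and finite. It is continuous in $c$, since $\log n(w,\cdot)$ is Lipschitz. It tends to $0$ as $c\to+\infty$, since $n(w,s+c)\ge s+c$. It tends to $\infty$ as $c\to-\infty$, as the choice $s=-c$ shows. Hence there is $c\in\R$ such that, with $c_0=\lambda c$ and $c_1=-(1-\lambda)c$, the functions
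\[
g_0=g_{z_0,c_0},\qquad g_1=g_{z_1,c_1}
\]
have the same supremum $h^*$. By construction, $(1-\lambda)c_0+\lambda c_1=0$.

\emph{Step 3: level sets.} Let $g=g_{z,0}$ and $h>0$. If $g_0(s_0)>h$, $g_1(s_1)>h$ and $s=(1-\lambda)s_0+\lambda s_1$, then
\[
s^\alpha\ge(1-\lambda)s_0^\alpha+\lambda s_1^\alpha
>h\big[(1-\lambda)n(z_0,s_0+c_0)+\lambda n(z_1,s_1+c_1)\big]\ge h\,n(z,s).
\]
Thus $\{g>h\}\supset(1-\lambda)\{g_0>h\}+\lambda\{g_1>h\}$. For $h<h^*$ both sets on the right are open and nonempty, so
\[
|\{g>h\}|\ge(1-\lambda)|\{g_0>h\}|+\lambda|\{g_1>h\}| .
\]
For $h\ge h^*$ both are empty, and the inequality is trivial. Fubini's theorem gives
\[
A(w,c)=\int_0^\infty\big(h^{-1/(1-\alpha)}-|\{g_{w,c}>h\}|\big)\dd h .
\]
Combining the last two displays with \eqref{eq:shift}, we obtain
\begin{align*}
A(z)&\le(1-\lambda)A(z_0,c_0)+\lambda A(z_1,c_1)\\
&\le(1-\lambda)A(z_0)+\lambda A(z_1)+\alpha\big[(1-\lambda)c_0B(z_0)+\lambda c_1B(z_1)\big].
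\end{align*}
The bracket vanishes because $B(z_0)=B(z_1)$. \qed

\subsection{Proof of Theorem~\ref{th:ratio}}\label{app:ratio}

Only convexity needs a proof. If $b=1$, then $a=0$ and the claim is Minkowski's inequality. By continuity in $(a,b)$, we may therefore assume that
\[
0<b<1,\qquad b-1\le a<0 .
\]

\emph{Step 1: reduction to a smooth norm.} Let $N$ be any norm on $\R^d\times\R$ with $N(u,s)=N(u,-s)$ and $N(0,1)=1$. It satisfies the assumptions of Lemma~\ref{lem:key} with $\mathcal K=\R^d$. For $u\ne0$, the function $s\mapsto s/N(u,s)=1/N(u/s,1)$ is a continuous distribution function on $(0,\infty)$. Its moments are
\begin{equation}\label{eq:MAB}
M_r(u)=rA_r(u)\quad(0<r<1),\qquad M_r(u)=|r|B_{r+1}(u)\quad(-1<r<0).
\end{equation}
For $N=N_1$ these are the moments of $|Y_u|$, by \eqref{eq:N}. We prove that $G_{a,b}$ is convex for every such $N$.

By dominated convergence, the integrals in \eqref{eq:MAB} are continuous under convergence of norms. Every norm is a limit of norms $\widetilde N$ that are smooth away from the origin. We replace $\widetilde N$ by the square root of
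\[
\widetilde N(u,s)^2+\widetilde N(u,-s)^2+\varepsilon(|u|^2+s^2),
\]
rescaled to equal $1$ at $(0,1)$. Hence we may assume that $N$ is smooth away from the origin and that its Hessian degenerates only in the radial direction.

\emph{Step 2: second derivatives.} Fix $u\ne0$ and $v\in\R^d$. For small $t$ put
\[
n(t,s)=N(u+tv,s),\qquad k=n-sn_s,\qquad \eta=\frac{n_t}{k},\qquad \chi=\frac{n_s}{k},
\]
where subscripts denote partial derivatives. We have $n_{ss}>0$ and $k_s=-sn_{ss}$. The function $\ell(w)=N(w,1)$ is smooth and even, with a positive definite Hessian at $0$. With $w=u+tv$ we have $n=s\,\ell(w/s)$ and $k=\langle\nabla \ell(w/s),w\rangle$. It follows that, uniformly for small $t$ and $s\ge0$,
\[
k\asymp(1+s)^{-1},\qquad n_t,\,n_{tt}=O((1+s)^{-1}),\qquad n_{ts}=O((1+s)^{-2}),\qquad n_{ss}=O((1+s)^{-3}).
\]
With a prime denoting the derivative in $s$, direct computation gives
\[
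\eta'=\frac{n_{ts}+s\,n_{ss}\,\eta}{k},\qquad \chi'=\frac{n\,n_{ss}}{k^2}>0 .
\]
Thus $\eta$ is bounded, $\eta'=O((1+s)^{-1})$ and $0\le\chi=O(1+s)$. The density of the distribution function $s/n$ is $k/n^2=O((1+s)^{-3})$. These bounds justify the uses of Fubini's theorem below.

Let $x=x(t,P)$, $P\in(0,1)$, be the quantile function of this distribution, so that $x=P\,n(t,x)$. Implicit differentiation gives, at $s=x$,
\[
\frac{x_t}{x}=\eta,\qquad
\frac{x_{tt}}{x}=\frac{n_{tt}+2n_{ts}x_t+n_{ss}x_t^2}{k}
\ge\frac{(n_{ts}+n_{ss}x_t)^2}{k\,n_{ss}}=\frac{n\,\eta'^2}{k\,\chi'} .
\]
The inequality holds because $n_{tt}n_{ss}\ge n_{ts}^2$. Both $x_t/x$ and $x_{tt}/x$ are bounded, so $M_r(u+tv)=\int_0^1x^r\dd P$ can be differentiated twice under the integral sign.

From now on $t=0$, dots denote derivatives in $t$, and $\varphi_r(s)=s^rk/n^2$. We have $M_r=\int_0^\infty\varphi_r\dd s$ and
\begin{equation}\label{eq:der}
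\dot M_a=a\int_0^\infty\eta\,\varphi_a\dd s,\qquad
\frac{\ddot M_b}{b}\ge\int_0^\infty\frac{s^b}{n}\,\frac{\eta'^2}{\chi'}\dd s-(1-b)\int_0^\infty\eta^2\varphi_b\dd s .
\end{equation}
Replacing $v$ by $v+cu$ adds the constant $c$ to $\eta$. It does not change $\ddot G_{a,b}$, because $G_{a,b}$ is homogeneous of degree one. We may therefore assume that $\dot M_a=0$. By Lemma~\ref{lem:key}(1) and \eqref{eq:MAB}, the function $M_a^{1/a}$ is convex. Since $a<0$, this implies $\ddot M_a\le0$.

\emph{Step 3: $\ddot M_b\ge0$.} Let $\E_r$ be the expectation under which a variable $S$ has density $\varphi_r/M_r$, and put $H_r(s)=\E_r[\one_{S>s}]$. These densities have monotone likelihood ratios, so $H_{b-1}\le H_a\le H_b$. Define
\begin{align*}
K_r(s,y)&=\E_b\big[(\one_{S>s}-H_r(s))(\one_{S>y}-H_r(y))\big]\\
&=H_b(\max(s,y))-H_b(s)H_b(y)+(H_b(s)-H_r(s))(H_b(y)-H_r(y)).
\end{align*}
The second expression shows that $0\le K_a\le K_{b-1}$. Since $\E_a\eta(S)=0$, we have
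\[
\eta(S)=\int_0^\infty\eta'(s)\,(\one_{S>s}-H_a(s))\dd s .
\]
We now apply Schur's test with the weight $\chi'$. By the arithmetic--geometric mean inequality and the symmetry of $K_{b-1}$,
\begin{equation}\label{eq:schur}
\E_b\,\eta(S)^2=\iint K_a(s,y)\eta'(s)\eta'(y)\dd s\dd y
\le\int_0^\infty\frac{\eta'(s)^2}{\chi'(s)}\,J(s)\dd s ,
\end{equation}
where $J(s)=\int_0^\infty K_{b-1}(s,y)\chi'(y)\dd y$. Because $\chi\ge0$ and $H_b\ge H_{b-1}$,
\begin{align*}
J(s)&=\E_b\big[(\one_{S>s}-H_{b-1}(s))(\chi(S)-\E_{b-1}\chi(S))\big]\\
&\le\E_b[\chi(S)\one_{S>s}]-H_{b-1}(s)\,\E_b\chi(S).
\end{align*}
To evaluate this bound, note that
\[
(s^b/n)'=b\,\varphi_{b-1}-(1-b)\,\chi\,\varphi_b ,
\]
and that $s^b/n$ vanishes at $0$ and at $\infty$. Integrating over $(s,\infty)$ and over $(0,\infty)$ gives
\[
(1-b)M_b\,\E_b[\chi(S)\one_{S>s}]=\frac{s^b}{n}+bM_{b-1}H_{b-1}(s),\qquad
(1-b)M_b\,\E_b\chi(S)=bM_{b-1}.
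\]
Hence $(1-b)M_bJ(s)\le s^b/n$. Together with \eqref{eq:der} and \eqref{eq:schur}, this proves that $\ddot M_b\ge0$.

\emph{Step 4: conclusion.} We have $\dot M_a=0$, $\ddot M_a\le0$ and $\ddot M_b\ge0$, so $M_b/M_a$ has a nonnegative second derivative at $t=0$. The same holds for its power $G_{a,b}$, because $1/(b-a)\ge1$. Thus $G_{a,b}$ is convex along every segment that avoids the origin. By continuity it is convex on $\R^d$. \qed

\subsection{Proof of Theorem~\ref{th:partial}}\label{app:partial}

For $\alpha=1$ we have $\pi_1^+-\theta\pi_1^-=(1-\theta)\pi_1^+-\theta m$, which is convex. So let $\alpha<1$, and choose $\beta\in[0,1]$ such that
\[
\theta=\Big(\frac{1-\beta}{1+\beta}\Big)^{1-\alpha}.
\]

\emph{Step 1: an integral representation.} For $x\in\R$ and $s>0$, the number $\beta+\E\sgn(x-\beta s+s\xi)$ equals $x/s$ truncated to the interval $[-(1-\beta),1+\beta]$. Also, for $x,c\ge0$,
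\[
\alpha(1-\alpha)\int_0^\infty s^{\alpha-1}\min(x/s,c)\dd s=c^{1-\alpha}x^\alpha .
\]
Therefore
\[
(1+\beta)^{1-\alpha}\big(x_+^\alpha-\theta x_-^\alpha\big)
=\alpha(1-\alpha)\int_0^\infty s^{\alpha-1}\big[\beta+\E\sgn(x-\beta s+s\xi)\big]\dd s .
\]
We put $x=Y_u-m$ with $m\ge0$ and take expectations. Fubini's theorem applies, because the integrand has the sign of $x$ and $\E|Y_u|^\alpha<\infty$. The variable $Y_u+s\xi$ is symmetric and has no atoms, so \eqref{eq:N} gives
\[
\E\sgn(Y_u+s\xi-m-\beta s)=-\Pb(|Y_u+s\xi|\le m+\beta s)=-\frac{m+\beta s}{N_2(u,s,m+\beta s)} .
\]

For $z=(u,m)$ in the cone $\mathcal K=\R^d\times[0,\infty)$, define
\[
n(z,s)=N_2(u,s,m+\beta s).
\]
This function is convex and positively homogeneous. It is nondecreasing in $s\ge0$, because $m,\beta\ge0$, and $n(z,0)>0$ for $z\ne0$. It also satisfies
\[
s=N_2(0,s,0)\le n(z,s)\le n(z,0)+N_2(0,s,\beta s)=n(z,0)+s .
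\]
So Lemma~\ref{lem:key} applies. In the notation \eqref{eq:AB}, we have shown that for $z\ne0$
\begin{equation}\label{eq:rep}
\pi_\alpha^+(u,m)-\theta\,\pi_\alpha^-(u,m)
=\frac{\alpha(1-\alpha)}{(1+\beta)^{1-\alpha}}\,\big(\beta A_\alpha(z)-mB_\alpha(z)\big).
\end{equation}

\emph{Step 2: convexity.} The set $\Sigma=\{B_\alpha=1\}$ meets every ray of $\mathcal K$. Let $z_i=(u_i,m_i)\in\Sigma$ for $i=0,1$, and let $z=(u,m)=(1-\lambda)z_0+\lambda z_1$. If $z\ne0$, part (1) of Lemma~\ref{lem:key} gives $B_\alpha(z)\ge1$. Since $m\ge0$, part (2) then yields
\[
\beta A_\alpha(z)-mB_\alpha(z)\le(1-\lambda)\big(\beta A_\alpha(z_0)-m_0\big)+\lambda\big(\beta A_\alpha(z_1)-m_1\big).
\]
The function $t\mapsto t_+^{1/\alpha}$ is convex and nondecreasing, so \eqref{eq:rep} gives
\[
F(z)\le(1-\lambda)F(z_0)+\lambda F(z_1).
\]
This inequality is trivial if $z=0$. As $F$ is positively homogeneous of degree one, the normalization principle shows that $F$ is convex.

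\emph{Step 3: the case $\theta=0$ and $X\in\C_1$.} Here we take $n(z,s)=N_1(u,m+s)$, which also satisfies the assumptions of Lemma~\ref{lem:key}. By symmetry and \eqref{eq:N},
\[
\pi_\alpha^+(u,m)=\frac\alpha2\int_0^\infty s^{\alpha-1}\,\Pb(|Y_u|>m+s)\dd s
=\frac\alpha2\big(A_\alpha(z)-mB_\alpha(z)\big).
\]
Step 2 applies with $\beta=1$. \qed

\end{document}
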